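# Quadratic Convergence without Support Identification: An Optimal Stochastic Second-Order Method for Nonconvex Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ convex losses under an $\ell_0$ constraint. Gao and Huang analyzed a stochastic second-order method for this problem. Their bound decreases linearly to a constant error floor, and it needs a sparsity level quadratic in the condition number. We give a method with no floor and with sparsity linear in the condition number. When the Hessian is Lipschitz, its error bound obeys a quadratic recursion in every epoch, with no condition on the size of the true coefficients. The method therefore reaches accuracy $\epsilon$ with $O(n\log\log(1/\epsilon))$ oracle calls plus a term independent of $\epsilon$. A version that stores only a random sketch of the Hessian needs $O(\log d)$ further epochs. For large $n$ we prove a matching lower bound for all randomized algorithms. We also show that methods which make only sparse queries cannot achieve these guarantees.

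## 1 Introduction

In many high-dimensional learning tasks, a small set of features explains the response. This leads to the problem

$$\min_{w\in\mathbb R^d}\ \mathcal F(w)=\frac1n\sum_{i=1}^n f_i(w)\qquad \text{s.t. } \|w\|_0\le s. \tag{1}$$

The basic example is sparse linear regression, where

$$f_i(w)=(y_i-x_i^Tw)^2. \tag{2}$$

Since Eq. (1) is NP-hard, one looks for an $s$-sparse $w$ with $\mathcal F(w)\le\mathcal F(w^*)+\epsilon$, where the comparator $w^*$ has at most $s^*<s$ nonzero entries. Guarantees depend on the restricted condition number $\kappa$ of $\mathcal F$, or on its larger counterpart $\bar\kappa$ for the individual losses.

First-order methods are known to converge linearly. Iterative hard thresholding works at $s=O(\kappa^2s^*)$ [Jain *et al.*, 2014]. Its variance-reduced version works at $s=O(\bar\kappa^2s^*)$, up to a statistical error [Li *et al.*, 2016]. Other thresholding rules reach $s=O(\kappa s^*)$ with $O(n\kappa\log(1/\epsilon))$ component gradients [Liu and Barber, 2020; Axiotis and Sviridenko, 2022]. Under a randomized Small-Set Expansion hypothesis, no polynomial-time algorithm lowers the exponent of $\kappa$ in this sparsity [Lin *et al.*, 2026].

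Second-order methods ought to be faster. For stochastic L-BFGS with hard thresholding, Theorem 1 of [Gao and Huang, 2018] states a bound of the form

$$E[\mathcal F(w^{(k)})-\mathcal F(w^*)]\le\theta^k[\mathcal F(w^{(0)})-\mathcal F(w^*)]+C\|\nabla_{\tilde{\mathcal S}}\mathcal F(w^*)\|_2^2+C'G^2. \tag{3}$$

Here $\theta<1$, $s=\Omega(\bar\kappa^2s^*)$, and $G$ bounds the stochastic gradients. The rate is linear, and the last term remains even when $\nabla\mathcal F(w^*)=0$. The Newton-type method of [Chen and Gu, 2017] converges up to statistical precision. Newton pursuit methods [Zhou *et al.*, 2021; Zhou, 2022] converge quadratically, but their guarantee is local: it concerns a stationary point whose support has been identified. Without a sparsity constraint, SVRG gains a polynomial factor in $n$ per pass when $n$ is large [Hannah *et al.*, 2018], and a broad class of subsampled Newton methods is limited to a linear rate [Arjevani and Shamir, 2017].

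We propose a different stochastic second-order method and improve Eq. (3) in three ways. Both error terms disappear, the sparsity becomes $\lceil53\kappa s^*\rceil$, and a Lipschitz Hessian makes the rate quadratic. The first two properties are already known for deterministic first-order methods. Our main contribution is the third, in a global form that spends no epochs on identifying the support. To our knowledge, this is the first such guarantee for Eq. (1). We prove that it is optimal for large $n$, and that it survives, up to $O(\log d)$ epochs, when the Hessian is compressed by a dense random sketch. In contrast, methods that make only sparse queries can need $\Omega(s^*)$ passes, even on well-conditioned quadratics.

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a basis vector, and $a_+=\max\{a,0\}$. The vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere. We set $\|v\|_{(s)}=\max_{|A|\le s}\|v_A\|$ and $D_f(w,x)=f(w)-f(x)-\nabla f(x)^T(w-x)$. An *oracle call* returns the value, gradient and Hessian of one $f_i$ at one point. A *pass* is $n$ calls.

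## 2 Stochastic Second-Order Pursuit for Large-Scale Nonconvex Sparse Learning Models

This section describes the method. The constants $\lambda,L,M,\kappa,\bar\kappa,\chi$ are defined in Section 3 and are assumed known.

The method keeps a growing set $S$, an iterate $w$ supported on $S$, and a threshold $\tau$ that is halved after each *stage*. With a threshold we associate a tolerance and a radius,

$$\zeta=\frac{\tau}{20\sqrt\kappa},\qquad R=\frac{5\sqrt s\,\tau}{\lambda},\qquad\text{so that}\quad \lambda R=100\sqrt{\kappa s}\,\zeta. \tag{4}$$

Each step takes an estimate $v$ of $\nabla\mathcal F(w)$, hard-thresholds it outside $S$, and updates

$$T=\{j\notin S:|v_j|>\tau\},\qquad S\leftarrow S\cup T,\qquad w\leftarrow w-v_S/L. \tag{5}$$

Selection by thresholds is familiar from stagewise pursuit [Donoho *et al.*, 2012] and submodular maximization [Badanidiyuru and Vondrák, 2014].

Stages are grouped into *epochs*. An epoch starts with a snapshot $\tilde w$, whose threshold and radius we denote by $\tilde\tau$ and $\tilde R$. One pass gives $\mu=\nabla\mathcal F(\tilde w)$ and $H=\nabla^2\mathcal F(\tilde w)$. We then have two estimators. The first is the variance-reduced gradient of [Johnson and Zhang, 2013], on a fresh batch $\mathcal B$ of $b$ independent uniform indices:

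$$v=\mu+\frac1b\sum_{i\in\mathcal B}\big(\nabla f_i(w)-\nabla f_i(\tilde w)\big). \tag{6}$$

The second predicts the gradient from the Hessian, an idea also used in [Gower *et al.*, 2018]:

$$v=ZZ^Ty(w),\qquad y(w)=\mu+H(w-\tilde w). \tag{7}$$

In the *exact mode* we take $Z=I$ and $\eta=0$. Eq. (7) needs no oracle calls, and it predicts the coordinates outside $S$ as well. The support can therefore change many times without another look at the data. A stage that starts at $x$ uses Eq. (7) if

$$M\tilde R^2+4\eta\|Z^Ty(x)\|\le\zeta. \tag{8}$$

**Reducing the Memory** In the *sketched mode*, each epoch draws $Z\in\mathbb R^{d\times p}$ with independent $N(0,1/p)$ entries and stores $HZ$ in place of $H$. Such products also appear in stochastic block BFGS [Gower *et al.*, 2016]. They suffice because $Z^Ty(w)=Z^T\mu+(HZ)^T(w-\tilde w)$.

We sketch all of $y(w)$, including the known vector $\mu$. The sketching error then scales with the current predicted gradient. Sketching only $H(w-\tilde w)$ would give an error that scales with the distance from the snapshot.

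Fix $\rho\in(0,1/2]$ and $\delta\in(0,1)$. Number all random draws, batches and sketches together, by $t=1,2,\dots$. Draw $t$ uses

$$\Lambda_t=\log\frac{4(d+1)t^2}{\delta},\qquad b=\Big\lceil\frac{16\cdot10^4\kappa\bar\kappa s\Lambda_t}{\rho}\Big\rceil,\qquad p=\Big\lceil\frac{126s\Lambda_t}{\eta^2}\Big\rceil, \tag{9}$$

where $\eta=1/(1600\chi\sqrt{\kappa s})$ in the sketched mode.

**Algorithm 1** Stochastic Second-Order Pursuit for Eq. (1).

```
Input: s*, s, τ₀ ≥ ‖∇F(0)‖∞, ρ, δ, ε, number of epochs K
w = 0, S = ∅, τ = τ₀
for k = 0, ..., K−1 do
    w̃ = w, τ̃ = τ; choose Z; compute μ and HZ in one pass
    while Eq. (8) holds at x = w, or τ² > ρτ̃² do
        For this stage use Eq. (7) if Eq. (8) holds, else Eq. (6)
        for at most ⌈313κ²s⌉ steps do
            Compute v and T; keep at most s−|S| elements of T (the largest)
            if T = ∅ and ‖v_S‖ ≤ 4ζ then leave this inner loop
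            S = S ∪ T,  w = w − v_S/L
            if |S| = s then return w
        end for
        τ = τ/2
        if 3s*τ²/λ ≤ ε then return w
    end while
end for
return w
```

## 3 Convergence Analysis

The losses are twice continuously differentiable. The following assumptions concern their restrictions to vectors supported on $A$, for every $A$ with $|A|\le2s$.

**Assumption 1.** *(Restricted Strong Convexity) The restriction of $\mathcal F$ is $\lambda$-strongly convex.*

**Assumption 2.** *(Restricted Strong Smoothness) The restriction of each $f_i$ is convex and $\bar L$-smooth. The restriction of $\mathcal F$ is $L$-smooth, with $L\le\bar L$.*

**Assumption 3.** *(Restricted Lipschitz Hessian) The restriction of $\mathcal F$ has an $M$-Lipschitz Hessian, where $M\in[0,\infty]$.*

Set $\kappa=L/\lambda$ and $\bar\kappa=\bar L/\lambda$. Assumption 3 is vacuous for $M=\infty$, and Eq. (2) has $M=0$. We do not assume bounded gradients.

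The sketched mode uses one more constant $\chi\ge1$. It satisfies $\|\nabla^2\mathcal F(w)u\|\le\chi\lambda\|u\|$ whenever $w$ and $u$ are supported on a common set of size at most $2s$. For example, $\chi\lambda$ can be the ordinary smoothness constant of $\mathcal F$.

Throughout, $s^*\ge1$, $s\ge53\kappa s^*$, and $w^*$ is any vector with $\|w^*\|_0\le s^*$. An estimate is *accurate* if $\|v-\nabla\mathcal F(w)\|_{(s)}\le\zeta$. The *anchor* of $\tau$ is the iterate held when the threshold first equals $\tau$. Snapshots, and all points at which Eq. (8) is tested, are anchors.

We need three lemmas. The first describes a single stage.

**Lemma 1.** *The following statements hold as long as all estimates are accurate. Let $x$ be the anchor of $\tau$, let $g=\nabla\mathcal F(x)$, and put $\phi(a)=(2.1a-a^2/2)_+$.*

*(a) For the set $S$ held at $x$, we have $\|g_S\|\le\tau/(2\sqrt\kappa)$ and $|g_j|\le2.1\tau$ for $j\notin S$.*

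*(b) The gap satisfies*

$$\mathcal F(x)-\mathcal F(w^*)\le\frac{\tau^2}{8L}+\frac{\tau^2}{\lambda}\sum_j\phi\Big(\frac{\lambda|w_j^*|}{\tau}\Big)\le\frac{3s^*\tau^2}{\lambda}. \tag{10}$$

*(c) If $\|w\|_0\le s$ and $\mathcal F(w)\le\mathcal F(x)$, then*

$$\|w-x\|\le R,\qquad D_{\mathcal F}(w,x)\le\lambda R^2/2,\qquad\mathcal F(x)-\mathcal F(w)\le\lambda R^2/8.$$

*(d) Each update in this stage lowers $\mathcal F$ by at least $\max\{16\zeta^2,|T|\tau^2\}/(4L)$. The stage is not cut off by its step limit.*

*Proof.* Part (a) holds initially. We show that it implies (b)–(d), and then (a) at the next anchor.

By Assumption 1,

$$\mathcal F(x)-\mathcal F(w^*)\le g^T(x-w^*)-\frac\lambda2\|x-w^*\|^2.$$

The coordinates in $S$ contribute at most $\|g_S\|^2/(2\lambda)\le\tau^2/(8L)$. A coordinate $j\notin S$ contributes at most $2.1\tau|w_j^*|-\lambda|w_j^*|^2/2$. Since $\phi(0)=0$ and $0\le\phi\le2.205$, part (b) follows.

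For (c), let $A=S\cup\mathrm{supp}(w)$. Then $\|g_A\|^2\le(0.25+4.41s)\tau^2\le(\lambda R/2)^2$, and so

$$\frac\lambda2\|w-x\|^2\le D_{\mathcal F}(w,x)\le\frac{\lambda R}2\|w-x\|.$$

This gives the first two bounds. The third follows from $\mathcal F(x)-\mathcal F(w)\le\|g_A\|^2/(2\lambda)$.

At an update, the enlarged set $S$ satisfies $\|v_S\|>4\zeta$ and $\|v_S\|^2\ge|T|\tau^2$. Smoothness and accuracy give

$$\mathcal F(w)-\mathcal F(w-v_S/L)\ge\frac{\|v_S\|^2}{2L}-\frac{\zeta\|v_S\|}{L}\ge\frac{\|v_S\|^2}{4L}.$$

By (c) and Eq. (4), there are at most $(\lambda R^2/8)/(4\zeta^2/L)=312.5\kappa^2s$ updates. This proves (d).

Unless the algorithm returns, the stage therefore ends with $T=\emptyset$ and $\|v_S\|\le4\zeta$. The true gradient then has norm at most $5\zeta$ on $S$. Outside $S$, its entries have magnitude at most $\tau+\zeta\le1.05\tau$. This is (a) for $\tau/2$. □

The second lemma shows that filling the support is a certificate of success. Grouping the coefficients of $w^*$ by magnitude is in the spirit of the analysis of orthogonal matching pursuit in [Zhang, 2011].

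**Lemma 2.** *If all estimates are accurate and Algorithm 1 returns with $|S|=s$, then $\mathcal F(w)\le\mathcal F(w^*)$.*

*Proof.* Suppose not. By Lemma 1(d), every iterate then has value above $\mathcal F(w^*)$. Let $N_\tau$ be the number of coordinates added at threshold $\tau$. Lemma 1(b) and (d) give

$$N_\tau\le\frac12+4\kappa\sum_j\phi(\lambda|w_j^*|/\tau).$$

Since $N_\tau$ is a nonnegative integer, this implies $N_\tau\le8\kappa\sum_j\phi(\lambda|w_j^*|/\tau)$.

Fix $j$ with $w_j^*\ne0$. The argument of $\phi$ doubles from one stage to the next, and $\phi$ vanishes on $[4.2,\infty)$. If some argument is below $4.2$, let $a$ be the largest such argument. The sum over all stages is at most

$$\sum_{i\ge0}\Big(\frac{2.1a}{2^i}-\frac{a^2}{2\cdot4^i}\Big)=4.2a-\frac23a^2\le6.615.$$

Hence $|S|=\sum_\tau N_\tau\le52.92\kappa s^*<s$, a contradiction. □

The third lemma uses two standard facts.

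- *Bernstein's inequality* [Pinelis, 1994]. Let $X$ be a random Euclidean vector with $\|X-EX\|\le B$ and $E\|X-EX\|^2\le\sigma^2$. The mean of $b$ independent copies is farther than $u$ from $EX$ with probability at most $2\exp(-bu^2/(2\sigma^2+2Bu))$.
- *Gaussian singular values* [Davidson and Szarek, 2001]. Consider a $p\times m$ matrix, $m\le p$, with independent $N(0,1/p)$ entries. With probability at least $1-2\exp(-u^2/2)$, all its singular values are within $(\sqrt m+u)/\sqrt p$ of $1$.

**Lemma 3.** *With probability at least $1-\delta$, all estimates are accurate. Moreover, on the same event, every iterate $w$ of every epoch satisfies, with $y=y(w)$,*

$$\|(ZZ^T-I)y\|_{(s)}\le\eta\|y\|,\qquad\tfrac12\|y\|\le\|Z^Ty\|\le2\|y\|. \tag{11}$$

*Proof.* We show that draw $t$ fails with probability at most $\delta/(2t^2)$, conditional on any history without a failure. Summing over $t$ then proves the lemma. Lemma 1 applies along such a history.

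*Sketches.* Eq. (11) is trivial in the exact mode. In the sketched mode, for $|A|=\min\{2s,d\}$, let

$$V_A=\mathrm{span}\{\mu,\ e_j,\ He_j:\ j\in A\}.$$

There are at most $d^{2s}$ such spaces. Each has dimension at most $5s$ and is fixed before $Z$ is drawn. Take $u^2=4s\log d+2\Lambda_t$. Eq. (9) gives $(\sqrt{5s}+u)/\sqrt p\le\eta/3$. Apply the singular value bound to $Z^T$ times an orthonormal basis of each $V_A$. Except with probability $2\exp(-\Lambda_t)$,

$$|z^T(ZZ^T-I)y|\le\eta\|z\|\|y\|\qquad\text{for all }A\text{ and all }z,y\in V_A.$$

Any $s$-sparse $z$ lies in a common $V_A$ with $y(w)$. Maximizing over unit vectors $z$ of this kind gives the first part of Eq. (11). Taking $z=y$ gives the second.

*Estimator (7).* By Lemma 1(c), $\|w-\tilde w\|\le\tilde R$. Apply Assumption 3 on the union of $S$ and any $s$ coordinates to obtain

$$\|y(w)-\nabla\mathcal F(w)\|_{(s)}\le M\tilde R^2/2. \tag{12}$$

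In the exact mode, Eq. (8) now gives accuracy. In the sketched mode, let $x$ be the current anchor. Then $\|y(w)\|\le\|y(x)\|+\chi\lambda R$, and $\eta\chi\lambda R=\zeta/16$ by Eq. (4). Eqs. (8), (11) and (12) give

$$\|v-\nabla\mathcal F(w)\|_{(s)}\le M\tilde R^2/2+2\eta\|Z^Ty(x)\|+\zeta/16\le\zeta.$$

*Estimator (6).* Write $\nabla f_i(w)-\nabla f_i(\tilde w)=a_i+c_i$, where $a_i$ holds the $s$ entries of largest magnitude. Then $\sqrt s\|c_i\|_\infty\le\|a_i\|$. Smoothness and convexity of $f_i$ on $S\cup\mathrm{supp}(a_i)$ give

$$\|a_i\|\le\bar L\tilde R,\qquad\|a_i\|^2\le2\bar LD_{f_i}(w,\tilde w).$$

Averaging and using Lemma 1(c), we get $E_i\|a_i\|^2\le\bar L\lambda\tilde R^2$.

Apply Bernstein's inequality to $a_i$ and to each coordinate of $\sqrt s\,c_i$, with $u=\zeta/2$, $B=2\bar L\tilde R$ and $\sigma^2=\bar L\lambda\tilde R^2$. This estimator is used only when $\tau^2>\rho\tilde\tau^2$, and we always have $\zeta\le\lambda\tilde R$. The exponent therefore has magnitude at least

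$$\frac{b\zeta^2}{16\bar L\lambda\tilde R^2}\ge\frac{b\rho}{16\cdot10^4\kappa\bar\kappa s}\ge\Lambda_t.$$

Except with probability $2(d+1)\exp(-\Lambda_t)=\delta/(2t^2)$, each of the two parts contributes at most $\zeta/2$ to $\|v-\nabla\mathcal F(w)\|_{(s)}$. □

We now state the main result. Let $w^{(k)}$ and $\tau_k$ be the iterate and threshold after $k$ completed epochs, and let $\Delta_k=3s^*\tau_k^2/\lambda$. For $0<\epsilon<\Delta_0$, define

$$\Theta=\frac{10^5\kappa s^2M^2}{\lambda^3},\qquad N=\log_{1/\rho}\frac{\Delta_0}\epsilon,\qquad K_0=\lceil\log_{1/\rho}(1+\Theta\Delta_0)\rceil,$$

$$K_1=K_0+1+\lceil\log_2(1+N)\rceil,\qquad K_d=\lceil\log_{1/\rho}(64d)\rceil.$$

**Theorem 1.** *Let Assumptions 1–3 hold with $s\ge53\kappa s^*$. All iterates of Algorithm 1 are $s$-sparse. In each mode, the corresponding statement holds with probability at least $1-\delta$.*

*(a) In the exact mode, all completed epochs satisfy*

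$$\mathcal F(w^{(k)})-\mathcal F(w^*)\le\Delta_k,\qquad\Delta_{k+1}\le\min\{\rho\Delta_k,\ \Theta\Delta_k^2\}. \tag{13}$$

*With $K=\min\{\lceil N\rceil,K_1\}$, the output satisfies $\mathcal F(w)\le\mathcal F(w^*)+\epsilon$.*

*(b) In the sketched mode, the output satisfies the same bound with $K=\min\{\lceil N\rceil,K_1+2K_d\}$. If $M=0$, then $K=1+K_d$ suffices for every $\epsilon$.*

*The number of oracle calls is at most*

$$nK+O\big(K'P\rho^{-1}\log(1/\rho)\big),\qquad P=\kappa^3\bar\kappa s^2\log\frac{dsK'}{\rho\delta}, \tag{14}$$

*where $K'=\min\{K,K_0+1\}$ in the exact mode and $K'=K$ in the sketched mode.*

*Proof.* Work on the event of Lemma 3. Lemma 1 shows that $\mathcal F$ never increases, and it gives the first bound in Eq. (13). By Lemmas 1(b) and 2, either early return has gap at most $\epsilon$.

An epoch is completed only when $\tau^2\le\rho\tilde\tau^2$ and Eq. (8) fails. Thus $\Delta_{k+1}\le\rho\Delta_k$ in both modes, and $\lceil N\rceil$ epochs always suffice.

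*Part (a).* If Eq. (8) fails at threshold $\tau$ in epoch $k$, then $\zeta<M\tilde R^2$. By Eq. (4),

$$\tau<\frac{500\sqrt\kappa\,sM\tau_k^2}{\lambda^2},\qquad\text{and hence}\qquad\frac{3s^*\tau^2}\lambda\le\Theta\Delta_k^2. \tag{15}$$

Taking $\tau=\tau_{k+1}$ proves Eq. (13).

The linear bound gives $\Theta\Delta_{K_0+1}\le\rho$ and $\Delta_{K_0+1}\le\rho\Delta_0$. By induction, the quadratic bound gives

$$\Theta\Delta_{K_0+1+t}\le\rho^{2^t},\qquad\Delta_{K_0+1+t}\le\rho^{2^t}\Delta_0. \tag{16}$$

The last quantity is at most $\epsilon$ once $2^t\ge N$.

*Part (b).* Let $\nu=\|\nabla\mathcal F(w^*)\|$. We show that quadratic progress can stop only when $\tau$ is small compared with $\nu$, and that the objective then soon falls to $\mathcal F(w^*)$ or below.

Consider an anchor $x$ with $\mathcal F(x)>\mathcal F(w^*)$. Lemma 1(c) gives $\|x-w^*\|\le R$, so

$$\|\nabla\mathcal F(x)-\nabla\mathcal F(w^*)\|\le\chi\lambda R.$$

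This has two consequences. First, by Lemma 1(a),

$$\nu\le(2.5\sqrt d+5\chi\sqrt s)\,\tau. \tag{17}$$

Second, by Eq. (12), $\|y(x)\|\le\nu+\chi\lambda R+\sqrt d\,M\tilde R^2/2$. If Eq. (8) fails at $x$, then Eq. (11) yields

$$\zeta<M\tilde R^2+8\eta\|y(x)\|\le\zeta/2+8\eta\nu+2\sqrt d\,M\tilde R^2.$$

Hence at least one of the following holds:

$$\text{(i) }\ \zeta<8\sqrt d\,M\tilde R^2,\qquad\quad\text{(ii) }\ \zeta<32\eta\nu,\ \text{ that is, }\ \tau<\frac{0.4\nu}{\chi\sqrt s}.$$

Take $K=K_1+2K_d$, and suppose that the output has gap above $\epsilon$. Then all $K$ epochs were completed, and every anchor has value above $\mathcal F(w^*)$.

If epoch $k$ ends in case (i), the calculation in Eq. (15) gives $\Delta_{k+1}\le64d\Theta\Delta_k^2$. Suppose this happens in each of the first $K_1+K_d$ epochs. Then Eq. (16) applies with $64d\Theta$ in place of $\Theta$ and $K_0+K_d$ in place of $K_0$. It gives $\Delta_{K_1+K_d}\le\epsilon$, a contradiction.

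So case (ii) holds at $\tau_k$ for some $k\le K-K_d$. Combining it with Eq. (17) at $\tau_K$ gives

$$\tau_k<\Big(\frac{\sqrt d}{\chi\sqrt s}+2\Big)\tau_K\le3\sqrt d\,\tau_K.$$

But $\tau_K^2\le\rho^{K_d}\tau_k^2\le\tau_k^2/(64d)$, again a contradiction.

If $M=0$, case (i) is impossible. The same argument then applies with $k=1$ and $K=1+K_d$.

*Cost.* Each snapshot takes $n$ calls. An epoch has at most $\lceil\log_4(1/\rho)\rceil$ stages that use Eq. (6), and each takes $O(\kappa^2sb)$ calls.

In the exact mode, an epoch $k\ge K_0+1$ has $\Theta\Delta_k\le\rho$. By Eq. (15), the test then fails only when $\tau^2\le\rho\tau_k^2$, so this epoch draws no batch. In either mode, all draws thus occur in the first $K'$ epochs, and $\Lambda_t=O(\log(dsK'/(\rho\delta)))$. Eq. (14) follows. □

**Remark 1.** *With $M=\infty$, Theorem 1 gives linear convergence without either error term of Eq. (3). With $M<\infty$ and $\rho=1/2$, the exact mode uses $O(n\log\log(1/\epsilon))$ calls plus a term independent of $\epsilon$, for every $n$. A bound in expectation also follows. Take $\delta=\epsilon/\Delta_0$ and return the better of the output and $0$. The expected gap is then at most $2\epsilon$.*

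**Remark 2.** *The sketched mode stores $O(dp)$ numbers and needs $p$ Hessian-vector products per snapshot call. Up to a logarithm, $p$ is of order $\chi^2\kappa s^2$. For Eq. (2), its memory and its number of calls are both independent of $\epsilon$. Both modes run in polynomial time, since there are at most $\lceil\log_4(\Delta_0/\epsilon)\rceil$ stages. The doubly logarithmic bounds count oracle calls, not arithmetic operations.*

Next we bound the estimation error. The term in $G$ from Corollary 1 of [Gao and Huang, 2018] is absent.

**Corollary 1.** *On the event of Theorem 1, the output satisfies*

$$\|w-w^*\|\le\sqrt{2\epsilon/\lambda}+\frac{2\sqrt{s+s^*}}\lambda\|\nabla\mathcal F(w^*)\|_\infty.$$

*Proof.* Let $a=\|w-w^*\|$. Assumption 1 gives $\lambda a^2/2\le\epsilon+\sqrt{s+s^*}\,\|\nabla\mathcal F(w^*)\|_\infty\,a$. Solve this inequality for $a$. □

For large datasets it is convenient to measure accuracy on the scale of $n$. Put $D=\tau_0^2/(2\lambda)$, assume $\epsilon<D$, and define

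$$\ell=\log_n(D/\epsilon),\qquad\ell_0=\log_n(1+M^2D/\lambda^3).$$

**Corollary 2.** *Let $\rho=n^{-1/4}$ and suppose $n\ge P^2$. The exact mode uses*

$$O\Big(n\big(1+\min\{\ell,\ \ell_0+\log(1+\ell)\}\big)\Big) \tag{18}$$

*calls. The sketched mode uses at most $O(n\log_nd)$ more than this bound. If $M=0$, it uses $O(n(1+\log_nd))$ calls in total.*

*Proof.* The second term of Eq. (14) is $O(Kn^{3/4}\log n)=O(nK)$. Since $\kappa,s\le n$, we have $N=4\ell+O(1)$, $K_0\le4\ell_0+O(1)$ and $K_d=4\log_nd+O(1)$. □

## 4 Lower Bounds

We show that Eq. (18) is optimal, and that sparse queries alone cannot attain it. We normalize $\lambda=1/2$, $L=\bar L=3/2$, $\chi=3$ and $\tau_0=1$. Then $D=1$ and $\epsilon=n^{-\ell}$.

An algorithm has *coordinate width $q$* if its query points and its output are $q$-sparse, and each call returns the value, the gradient and at most $q$ chosen Hessian columns. For a suitable $q$, this covers Newton steps on a small support. It also covers the method of [Gao and Huang, 2018], which multiplies Hessians only by sparse vectors.

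The first construction below is a randomized finite-sum version of the nested-interval idea behind classical $\log\log$ lower bounds [Nemirovski and Yudin, 1983]; see also [Arjevani *et al.*, 2019]. The second places the links of a chain in random components, following [Arjevani and Shamir, 2017], and also hides the coordinates of the chain.

**Theorem 2.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $\ell\ge48$. Consider a randomized algorithm that, on every instance with the above parameters, attains $\mathcal F(w)\le\min_{\|u\|_0\le s^*}\mathcal F(u)+\epsilon$ with probability at least $1/2$.*

*(a) If $M\ge1$, its worst-case number of calls is at least $cn\min\{\ell,\ell_0+\log\ell\}$, even if it may use dense queries and a dense output.*

*(b) If it has coordinate width $q$ and $d\ge qn(s^*)^3$, its worst-case number of calls is at least $cn\min\{\ell,s^*\}$, even for $M=0$.*

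*Proof.* Both constructions have $J$ levels and the form

$$f_i(w)=\tfrac12\|w\|^2-\sum_{j\le J:\ i_j=i}h_j(w).$$

All variables $i_j,c_j$ are independent, each $i_j$ is uniform on $\{1,\dots,n\}$, and $h_j$ depends only on $c_1,\dots,c_j$.

Fix the algorithm's random bits, and regard its output as one last query, to $f_1$. Let $m=\lfloor n/16\rfloor$, and suppose there are at most $Q=mJ/2$ queries. It suffices to show that the success probability over the instance is below $1/2$.

*A simulated oracle.* The simulator keeps a counter $t$, initially $0$. It tests each query $(i,w)$ against level $t+1$. If the query passes, it increments $t$ and tests again, until a test fails or $t=J$. It then answers using only the terms $h_j$ with $j\le t$. A query passes level $j$ if $i=i_j$. In part (a), it also passes if $w_1$ lies in an interval that $c_j$ selects uniformly from $n$ disjoint candidates.

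Condition on the levels before $j$. The queries tested against level $j$, up to the first one that passes, follow a fixed sequence. Each passes with probability at most $2/n$. So level $j$ is passed within $m$ tests with probability at most $1/8$.

By Markov's inequality, this happens for at least $J/2$ levels with probability at most $1/4$. Otherwise, reaching $t=J$ takes more than $mJ/2$ failed tests. Since each query fails at most one test,

$$\Pr(t\text{ reaches }J)\le1/4. \tag{19}$$

*Part (a).* Fix a smooth function $\omega$ that vanishes outside $(-1,1)$ and satisfies $\omega(a)=a$ on $[-1/2,1/2]$. Let the absolute constant $B$ bound $|\omega''|$ and $|\omega'''|$. Take $c_j$ uniform on $\{1,\dots,n\}$. Set $r_1=1$, $z_1=0$ and

$$r_{j+1}=n^{-3}r_j\min\{1,Mr_j\},\qquad z_{j+1}=z_j+2c_jr_{j+1},\qquad I_j=(z_j-r_j,z_j+r_j),$$

$$h_j(w)=n(z_{j+1}-z_j)\,r_j\,\omega\Big(\frac{w_1-z_j}{r_j}\Big).$$

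The $n$ candidates for $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. The test for level $j$ uses $I_{j+1}$.

The second and third derivatives of $h_j$ are bounded by $2B/n$ and $2BM/n$. They vanish outside $I_j$ and on its middle half, so at most one level contributes to them at any point. For $n\ge4B$, every Hessian therefore has spectrum in $[1/2,3/2]$ and is $M$-Lipschitz.

For $w_1\in I_{J+1}$, telescoping gives $\partial_1\mathcal F(w)=w_1-z_{J+1}$. Thus the global minimizer is the $1$-sparse vector $z_{J+1}e_1$, and $\|\nabla\mathcal F(0)\|\le\frac32|z_{J+1}|\le1$.

Now choose

$$j_0=\Big\lfloor\min\Big\{\frac{\log_nM}3,\frac\ell{24}\Big\}\Big\rfloor,\qquad j_1=\Big\lfloor\log_2\frac\ell{24}\Big\rfloor\ge1,\qquad J=j_0+j_1.$$

The exponents $u_j=-\log_nr_j$ satisfy $u_{j+1}=u_j+3+(u_j-\log_nM)_+$. Hence $u_{j_0+1}=3j_0$, and

$$u_{J+1}\le3j_0+3(2^{j_1}-1)\le\ell/4.$$

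It follows that $r_{J+1}\ge\epsilon^{1/4}>2\sqrt\epsilon$. By strong convexity, a successful output has $w_1\in I_{J+1}$, so it passes every level.

The simulated answers equal the true ones. Indeed, if a query fails level $t+1$, then $h_{t+1}$ is absent from $f_i$ and $w_1\notin I_{t+2}$. All later terms vanish there, together with their derivatives. By Eq. (19), the success probability is at most $1/4$.

Finally, $\ell_0\le1+2\log_nM$, so $J=\Omega(\min\{\ell,\ell_0+\log\ell\})$.

*Part (b).* Let $J=\min\{s^*,\lfloor\ell/5\rfloor\}$. Take $J$ disjoint blocks of $qnJ^2$ coordinates, and draw $c_j$ uniformly from block $j$. Set

$$h_1(w)=w_{c_1}/4,\qquad h_j(w)=w_{c_{j-1}}w_{c_j}/4\quad(j\ge2).$$

The adjacency matrix of any subgraph of a path has norm at most $2$. So all Hessians have spectrum in $[1/2,3/2]$, and clearly $\|\nabla\mathcal F(0)\|\le1$.

Let $W$ be the adjacency matrix of the path $c_1,\dots,c_J$, and let $\beta=1/(4n)$. The global minimizer is

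$$w^*=\sum_{a\ge0}\beta^{a+1}W^ae_{c_1}.$$

It is $J$-sparse, and $w^*_{c_J}\ge\beta^J$. An output with $w_{c_J}=0$ therefore has gap at least $\beta^{2J}/4>n^{-5J}\ge\epsilon$.

Say that a query *touches* the coordinates in its support and those of its requested columns. In the simulation, queries issued while $t<j$ do not depend on $c_j$. Let $\mathcal E$ be the event that, for some $j$, such a query touches $c_j$. Then

$$\Pr(\mathcal E)\le J\cdot\frac{2qQ}{qnJ^2}\le\frac1{16}.$$

Outside $\mathcal E$, the simulated answers equal the true ones. After a failed test, $h_{t+1}$ is absent from $f_i$. Every later term is a product of two untouched coordinates, so it contributes nothing to the value, the gradient or the requested columns.

A successful output touches $c_J$, which outside $\mathcal E$ requires $t=J$. By Eq. (19), the success probability is at most $1/4+1/16<1/2$. □

**Remark 3.** *Part (a) matches Eq. (18) up to an absolute constant. Part (b) separates the two ways of reading a Hessian. On its instances, take $s=\lceil53\kappa s^*\rceil$, $d$ polynomial in $n$, and $n\ge P^2$. The sketched mode then needs $O(1)$ passes for any accuracy. At high accuracy, a method that reads equally many Hessian columns per call needs $\Omega(s^*)$ passes.*

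## 5 Conclusion

We gave a stochastic second-order method that matches any $s^*$-sparse comparator up to $\epsilon$ with $O(\kappa s^*)$ coordinates. It has no error floor. With a Lipschitz Hessian, its error bound contracts quadratically without a support identification phase. Its oracle complexity is optimal for large $n$, and a Hessian sketch preserves this bound up to $O(\log_nd)$ passes.

The results are theoretical, and we have not optimized the constants or the overhead $P$. For small $n$ and moderate accuracy, first-order methods can be cheaper. The optimal complexity in that regime is not settled here, nor is the question of whether the sketch width must depend on $\chi$.

## References

[Arjevani and Shamir, 2017] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. In *ICML*, 2017.

[Arjevani *et al.*, 2019] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.

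[Axiotis and Sviridenko, 2022] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*, 2022.

[Badanidiyuru and Vondrák, 2014] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[Chen and Gu, 2017] J. Chen and Q. Gu. Fast Newton hard thresholding pursuit for sparsity constrained nonconvex optimization. In *KDD*, 2017.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[Donoho *et al.*, 2012] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Transactions on Information Theory*, 58(2), 2012.

[Gao and Huang, 2018] H. Gao and H. Huang. Stochastic second-order method for large-scale nonconvex sparse learning models. In *IJCAI*, pages 2128–2134, 2018.

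[Gower *et al.*, 2016] R. Gower, D. Goldfarb, and P. Richtárik. Stochastic block BFGS: Squeezing more curvature out of data. In *ICML*, 2016.

[Gower *et al.*, 2018] R. Gower, N. Le Roux, and F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. In *AISTATS*, 2018.

[Hannah *et al.*, 2018] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.

[Jain *et al.*, 2014] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[Li *et al.*, 2016] X. Li, R. Arora, H. Liu, J. Haupt, and T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

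[Lin *et al.*, 2026] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[Liu and Barber, 2020] H. Liu and R. Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4), 2020.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

[Zhang, 2011] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9), 2011.

[Zhou, 2022] S. Zhou. Gradient projection Newton pursuit for sparsity constrained optimization. arXiv:2205.04580, 2022.

[Zhou *et al.*, 2021] S. Zhou, N. Xiu, and H.-D. Qi. Global and quadratic convergence of Newton hard-thresholding pursuit. *Journal of Machine Learning Research*, 22, 2021.
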